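# A Dichotomy for Thompson Sampling in Stochastic Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling with a Gaussian posterior in stochastic linear partial monitoring with finitely many actions. The existing logarithmic regret bound for this algorithm requires strong local observability and Gaussian noise. We determine exactly the games in which its expected regret is logarithmic on almost every instance. If every two neighboring actions can together observe their loss difference, the regret is $\mathrm O(\log T)$ for all parameters outside finitely many hyperplanes. In every other game and for every $\alpha>0$, the regret eventually exceeds $T^{1-\alpha}$ on a set of parameters of positive measure. The exceptional hyperplanes cannot be removed. Our upper bound allows sub-Gaussian noise, and its leading constant involves only the neighbors of the optimal action. For strongly locally observable games, we improve the existing constant on every instance with a unique optimal action.

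## 1 Introduction

Partial monitoring (PM) models sequential decisions in which the loss of an action and the feedback it produces are specified separately (Rustichini, 1999). Multi-armed bandits, linear bandits and dynamic pricing are special cases.

The difficulty of a game is governed by observability. Bartók et al. (2011) showed that the minimax regret of a finite game is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, up to logarithmic factors. The rate $\sqrt T$ belongs to the *locally observable* games, and games with rate $T^{2/3}$ are called *hard*. Kirschner et al. (2020, 2023) extended this classification to linear PM. Logarithmic problem-dependent regret has been obtained by confidence bounds (Bartók et al., 2012; Heuillet et al., 2024), by tracking an optimal allocation (Komiyama et al., 2015), and by exploration by optimization (Tsuchiya et al., 2024). All of these algorithms plan their exploration using the structure of the game.

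Thompson sampling (TS; Thompson, 1933) simply plays the action that is optimal for a posterior sample. Gopalan et al. (2014) proved high-probability logarithmic bounds for it under general feedback and finitely supported priors. Lattimore and Szepesvári (2019, Appendix G) gave a three-action PM game and a specially chosen prior for which it never learns.

The closest work is that of Tsuchiya et al. (2020). Their Theorem 3 states that, in a *strongly* locally observable linear game with Gaussian noise, the algorithm TSPM-Gaussian satisfies
$$
\mathbb E[\mathrm{Reg}(T)]=\mathrm O\Big(\frac{AN^2M\max_i\Delta_i}{\min_{i\ne1}\Lambda_i^2}\log T\Big), \tag{1}
$$
in the notation introduced below. They asked whether the regret before convergence can be made non-dominant and whether sub-Gaussian noise can be allowed. For hard games, they conjectured that TS has linear minimax regret but succeeds on some instances.

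We address these questions for the same algorithm.

- We prove logarithmic regret at almost every instance under a condition on the facets of the optimal cell alone (Theorem 1(a)). This covers all non-degenerate locally observable games and some instances of hard games.
- We prove a converse for every game (Theorem 2). One pair of neighbors that cannot observe their loss difference forces nearly linear regret on a set of fixed instances of positive measure.
- Under the assumptions of (1), we remove a factor $ANM$ and allow sub-Gaussian noise (Theorem 1(b)).
- We exhibit a locally observable instance with regret at least $T^{1/2-\mathrm o(1)}$ (Proposition 4), so "almost every" cannot be replaced by "every".

## 2 Preliminaries

A linear PM game consists of known loss vectors $L_i\in\mathbb R^M$ and signal matrices $S_i\in\mathbb R^{A\times M}$ for $i\in[N]$. An instance is an unknown parameter $p^*\in\mathbb R^M$. In round $t$ the learner chooses $i(t)$ and observes $y(t)=S_{i(t)}p^*+\epsilon_t$.

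The noise is *sub-Gaussian* if, conditionally on the past and on the learner's randomization in round $t$, we have $\mathbb E[e^{x^\top\epsilon_t}]\le e^{\|x\|^2/2}$ for all $x$. It is *Gaussian* if its conditional law is $\mathcal N(0,I_A)$. The gaps are $\Delta_i=L_i^\top p^*-\min_jL_j^\top p^*$, and $\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_{i(t)}$.

**Definition 1 (Cells and neighbors).** The cell of action $i$ is $\mathcal C_i=\{p\in\mathbb R^M:L_i^\top p\le L_j^\top p\text{ for all }j\}$. Action $i$ is *playable* if $\mathcal C_i$ has nonempty interior and no action of smaller index has the same loss vector. We write $\mathcal A$ for the set of playable actions and assume $|\mathcal A|\ge2$. Two actions $i,j\in\mathcal A$ are *neighbors* if $\mathcal C_i\cap\mathcal C_j$ has dimension $M-1$. This intersection is then called a *facet*.

From now on, "cell" means the cell of a playable action. The cells are the maximal cones of the normal fan of a polytope. Hence they cover $\mathbb R^M$, any two meet in a common face, and the boundary of each is a union of facets.

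**Definition 2 (Observability).** A pair $i,j$ is *observable* if $L_i-L_j=(S_i^\top,S_j^\top)z_{i,j}$ for some $z_{i,j}\in\mathbb R^{2A}$. A game is *strongly locally observable* if all pairs are observable. It is *pairwise locally observable* if all pairs of neighbors are observable.

The usual local observability condition also allows the signals of any third action that is optimal on the whole facet. The two conditions coincide in non-degenerate games, meaning games with no such third action. Hard games violate both.

**Definition 3 (Regular instance).** For $J\subseteq[N]$, let $K_J=\bigcap_{j\in J}\ker S_j$, with $K_\emptyset=\mathbb R^M$. The parameter $p^*$ is *regular* if it lies in the interior of a cell and is not on the boundary of $(\mathcal C_i\cap\mathcal C_j)+K_J$ for any $J$ and any $i,j\in\mathcal A$, including $i=j$.

These sets are polyhedral cones, so the irregular parameters lie in finitely many hyperplanes.

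**Notation.** Let $\mathcal F_t$ be the history before round $t$, and let $N_i(t)$ be the number of plays of $i$ before round $t$. Positive constants $c,C$ may change between occurrences. They may depend on the game, the algorithm's parameters, the instance and fixed auxiliary quantities, but never on $t$, $T$ or the history.

## 3 Thompson Sampling for Linear Partial Monitoring

TSPM-Gaussian has parameters $\lambda>0$ and $n_0\ge0$. It first plays each action $n_0$ times. We number these rounds by $s\le0$ and include them in $N_i(t)$ and in sums over $s<t$. In round $t\ge1$ it computes
$$
B_t=\lambda I_M+\sum_iN_i(t)S_i^\top S_i,\qquad \hat p_t=B_t^{-1}\sum_{s<t}S_{i(s)}^\top y(s).
$$
It then draws $\tilde p_t$ from $\gamma_t=\mathcal N(\hat p_t,B_t^{-1})$ and plays the smallest index minimizing $L_i^\top\tilde p_t$. Thus $i\in\mathcal A$ is chosen with conditional probability $\gamma_t(\mathcal C_i)$, and almost surely no other action is chosen. Under Gaussian noise, $\gamma_t$ is the exact posterior.

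We write $\|x\|_t^2=x^\top B_tx$ and $\zeta_t=\|\hat p_t-p^*\|_t$.

## 4 Theoretical Analysis

### 4.1 Regret Upper Bound

Suppose $p^*$ is in the interior of a cell, and label the corresponding playable action by $1$. For a set $Q\subseteq\mathbb R^M$, define
$$
D_i(Q)=\inf\{\|S_i(p-p^*)\|:\ p\in Q,\ S_1p=S_1p^*\},\qquad\inf\emptyset=\infty .
$$
This measures how well action $i$ rules out the points of $Q$ that the optimal action cannot distinguish from $p^*$.

**Theorem 1 (Regret upper bound).** *Consider TSPM-Gaussian in any linear PM game with sub-Gaussian noise and $p^*\in\operatorname{int}\mathcal C_1$.*

*(a) Suppose $p^*$ is regular and $D_i(\mathcal C_1\cap\mathcal C_i)>0$ for every neighbor $i$ of action $1$. Then*
$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\sum_{i\text{ neighbor of }1}\frac{2\Delta_i}{D_i(\mathcal C_1\cap\mathcal C_i)^2},
$$
*and every other suboptimal action has a finite expected total number of plays.*

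*(b) Suppose $D_i(\mathcal C_i)>0$ for every $i\in\mathcal A\setminus\{1\}$. Then, whether or not $p^*$ is regular,*
$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\sum_{i\in\mathcal A\setminus\{1\}}\frac{2\Delta_i}{D_i(\mathcal C_i)^2}.
$$

The proof is in Appendix B. To compare with (1), suppose the pair $1,i$ is observable, and put $\Lambda_i=\Delta_i/\|z_{1,i}\|$. Every $p\in\mathcal C_i$ with $S_1p=S_1p^*$ satisfies
$$
\Delta_i\le(L_1-L_i)^\top(p-p^*)\le\|z_{1,i}\|\,\|S_i(p-p^*)\|.
$$
Therefore
$$
D_i(\mathcal C_1\cap\mathcal C_i)\ge D_i(\mathcal C_i)\ge\Lambda_i. \tag{2}
$$
So part (a) applies to every regular instance of a pairwise locally observable game. Part (b) replaces the coefficient in (1) by $2\sum_{i\ne1}\Delta_i/\Lambda_i^2$. For the Gaussian multi-armed bandit we have $D_i(\mathcal C_i)=\Delta_i$, and (b) matches the lower bound $\sum_{i\neq1}2/\Delta_i$ of Lai and Robbins (1985).

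*Remark.* We use no lemma from the proof of (1). That proof relies on a minimax identity (Lemma 13 there) which fails for the matrix $\mathrm{diag}(1,\kappa)$ and a vector on the first axis: its left side is unbounded in $\kappa$, while its right side is bounded. Part (b) shows that the conclusion (1) is nevertheless correct.

### 4.2 Regret Lower Bound

**Theorem 2 (Regret lower bound).** *Suppose the game is not pairwise locally observable and the noise is Gaussian. For every $\lambda>0$, $n_0\ge0$ and $\alpha>0$, there is a set of instances of positive Lebesgue measure on each of which TSPM-Gaussian satisfies $\mathbb E[\mathrm{Reg}(T)]\ge T^{1-\alpha}$ for all sufficiently large $T$.*

The proof is in Appendix C. The instances do not depend on $T$. In the linear setting, this confirms the conjectured failure of TS in every hard game, up to an arbitrarily small loss in the exponent. Together with Theorem 1(a) and (2), it gives the following characterization.

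**Corollary 3 (Dichotomy).** *For TSPM-Gaussian under Gaussian noise, the following are equivalent.*

1. *The game is pairwise locally observable.*
2. *$\mathbb E[\mathrm{Reg}(T)]=\mathrm O(\log T)$ for almost every $p^*$.*
3. *There is $\beta<1$ such that $\mathbb E[\mathrm{Reg}(T)]=\mathrm O(T^\beta)$ for almost every $p^*$.*

The next example, proved in Appendix D, shows that regularity cannot be dropped from Theorem 1(a).

**Proposition 4.** *Let $L_1=-L_2=(0,1)^\top$, $L_3=-L_4=(1,0)^\top$, $S_1=S_2=(1,0)$ and $S_3=S_4=(0,1)$. This game is pairwise locally observable. At $p^*=(0,-1)^\top$ with Gaussian noise, action $1$ is uniquely optimal and $\mathbb E[\mathrm{Reg}(T)]\ge T^{1/2-\mathrm o(1)}$.*

Replacing $S_2$ by $0$ makes this game hard. The pairs $1,3$ and $1,4$ remain observable, so the regret is still logarithmic at every regular point of $\mathcal C_1$. TS therefore benefits from easy regions of hard games, a property that Bartók et al. (2012) established for their confidence-bound algorithm.

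### 4.3 Technical Difficulties of the Analysis

Under strong local observability, a suboptimal action eventually rules itself out. Without it, an action may be ruled out only by other actions, which TS has no explicit reason to play.

For the upper bound, we show that at a regular instance the probability of each cell is determined, up to polynomial factors, by its distance from $\hat p_t$. This holds however ill-conditioned $B_t$ is (Lemma 7). Non-neighbors are also uniformly farther from $p^*$ than the nearest neighbor (Lemma 8). These facts let us charge uninformative plays to informative ones. Two ideas in this part come from Tsuchiya et al. (2020): controlling the empirical means of all actions together, and gaining probability by moving from $p^*$ toward $\hat p_t$ inside the optimal cell.

For the lower bound, the obstacle is that other actions may reveal the unobservable loss difference and may be played very often. We choose a minimal subspace that TS can leave almost unexplored and that still contains an unobservable direction. Minimality forces all actions that see this subspace to satisfy an observability condition. The divergence theorem then limits them to $\mathrm O(\log T)$ plays, which is too few to resolve a small gap.

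## 5 Conclusion and Discussion

Pairwise local observability separates the games in which Gaussian TS has logarithmic regret almost everywhere from those in which its regret is nearly linear on a set of positive measure.

Our upper bounds are asymptotic. Their lower-order terms are not controlled uniformly in the dimension or near irregular instances, and we do not claim that the leading constant is exact in every game. One-hot feedback is sub-Gaussian by Hoeffding's lemma, so Theorem 1 also applies to discrete games, with cells taken in $\mathbb R^M$. It does not cover the sampler truncated to the simplex or the exact multinomial posterior. We leave the corresponding dichotomies open.

## A Preliminaries for Regret Analysis

### A.1 Basic Lemmas

We use three standard facts.

- **(F1)** Linear images of polyhedra are closed. In particular, if a polyhedron $Q$ misses $p+\ker S$, then $\|S(q-p)\|\ge c$ for all $q\in Q$.
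- **(F2)** For a cell $\mathcal C_k$ and a subspace $K$, we have $\operatorname{int}(\mathcal C_k+K)=\operatorname{int}\mathcal C_k+K$.
- **(F3)** Two seminorms on $\mathbb R^M$ with the same kernel are equivalent.

If $X_s\in\{0,1\}$ is $\mathcal F_{s+1}$-measurable and $\pi_s=\mathbb E[X_s\mid\mathcal F_s]$, then $\exp\sum_{s=1}^t(\pi_s/2-X_s)$ is a supermartingale. Hence
$$
\mathbb P\Big\{\sum_{s=1}^tX_s\le x,\ \sum_{s=1}^t\pi_s\ge y\Big\}\le e^{x-y/2}. \tag{3}
$$

The next lemma uses the method of mixtures (Abbasi-Yadkori et al., 2011; Kaufmann and Koolen, 2021).

**Lemma 5.** *For any action selection rule, $T\ge3$ and $z\ge1$,*
$$
\mathbb P\Big\{\max_{t\le T}\zeta_t\ge z\Big\}\le C(z\log T)^Ce^{-z^2/2}.
$$
*For deterministic $\tau\le T$, the same bound holds for $\mathbb P\{\max_{\tau\le t\le T}\zeta_t\ge\zeta_\tau+z\mid\mathcal F_\tau\}$.*

*Proof.* Let $W_i(t)=\sum_{s<t:i(s)=i}\epsilon_s$ and $\xi_t^2=\sum_i\|W_i(t)\|^2/(N_i(t)\vee1)$. Since
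$$
B_t(\hat p_t-p^*)=-\lambda p^*+\sum_iS_i^\top W_i(t),
$$
the Cauchy–Schwarz inequality gives $\zeta_t^2\le\lambda\|p^*\|^2+\xi_t^2$. It therefore suffices to prove the first bound for $\xi_t$.

Integrate the supermartingale $\exp\sum_i(x_i^\top W_i(t)-N_i(t)\|x_i\|^2/2)$ over independent $x_i\sim\mathcal N(0,\nu_i^{-1}I_A)$. This gives the supermartingale
$$
\prod_i\Big(1+\frac{N_i(t)}{\nu_i}\Big)^{-A/2}\exp\frac{\|W_i(t)\|^2}{2(N_i(t)+\nu_i)}
$$
with initial value $1$. Take $\nu_i=2^{k_i}/z^2$ for integers $k_i\ge0$. If $\xi_t\ge z$ and $2^{k_i}\le N_i(t)\vee1<2^{k_i+1}$ for all $i$, its value is at least $(3z^2)^{-NA/2}e^{(z^2-1)/2}$. Ville's inequality and a union bound over the $\mathrm O(\log^NT)$ possible vectors $(k_i)$ prove the first claim.

Define $\xi_{\tau,t}$ in the same way using only rounds $\tau,\dots,t-1$. Since $B_t\succeq B_\tau$, the same identity gives $\zeta_t\le\zeta_\tau+\xi_{\tau,t}$. The argument above applies to $\xi_{\tau,t}$ conditionally on $\mathcal F_\tau$. ∎

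Call a point *$\kappa$-deep* in a cell if the Euclidean ball of radius $\kappa$ around it lies in that cell.

**Lemma 6.** *(i) For $d\ge0$, $\gamma_t\{p:\|p-\hat p_t\|_t\ge d\}\le C(1+d)^Me^{-d^2/2}$.*

*(ii) Let $q\in\mathcal C_k$, and let $q'$ be $\kappa$-deep in $\mathcal C_k$. Put $d=\|q-\hat p_t\|_t$, and let $R\ge\max\{1,d,\|q'-\hat p_t\|_t\}$. Then $\gamma_t(\mathcal C_k)\ge cR^{-2M}e^{-d^2/2}$, where $c$ depends only on $\kappa,\lambda,M$.*

*Proof.* Part (i) is the chi-squared tail bound. For (ii), put $b=\min\{1,\kappa\sqrt\lambda\}$. The cell contains the $\|\cdot\|_t$-ball of radius $b$ around $q'$. By convexity, it contains the $\|\cdot\|_t$-ball of radius $bR^{-2}$ around $q+R^{-2}(q'-q)$. Every point of this ball is within distance $d+2/R$ of $\hat p_t$, and $(d+2/R)^2\le d^2+8$. Integrating the density over the ball proves the claim. ∎

### A.2 Properties of Regular Instances

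**Lemma 7.** *Let $p^*$ be regular. For all $t$, $k\in\mathcal A$ and $q\in\mathcal C_k$, with $d=\|q-\hat p_t\|_t$,*
$$
\gamma_t(\mathcal C_k)\ge c(1+\zeta_t+d)^{-2M}e^{-d^2/2}.
$$

*Proof.* By (F1), there is $\eta>0$ such that $\max_{l\in J}\|S_l(x-p^*)\|\ge\eta$ for all $x\in\mathcal C_k$ whenever $p^*\notin\mathcal C_k+K_J$. For every other pair $(J,k)$, regularity and (F2) provide a point $q_{J,k}\in\operatorname{int}\mathcal C_k\cap(p^*+K_J)$. These finitely many points are $\kappa$-deep for a common $\kappa>0$.

Given $q$, take $J=\{l:\|S_l(q-p^*)\|<\eta\}$. Then $q_{J,k}$ exists, and
$$
\|q_{J,k}-p^*\|_t^2\le C\Big(1+\sum_{l\notin J}N_l(t)\Big)\le C\big(1+\eta^{-2}\|q-p^*\|_t^2\big).
$$
Lemma 6(ii) now applies with $q'=q_{J,k}$ and $R=C(1+\zeta_t+d)$. ∎

For $p^*\in\operatorname{int}\mathcal C_1$, put
$$
\mathcal I=\mathbb R^M\setminus\operatorname{int}\mathcal C_1,\qquad\rho_t=\min_{q\in\mathcal I}\|q-p^*\|_t .
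$$
The sequence $\rho_t$ is nondecreasing, and $\rho_1$ is a positive constant.

**Lemma 8.** *Let $p^*\in\operatorname{int}\mathcal C_1$ be regular. There is $\alpha_0>0$ such that $\min_{q\in\mathcal C_j}\|q-p^*\|_t\ge(1+\alpha_0)\rho_t$ for every history and every $j\in\mathcal A\setminus\{1\}$ that is not a neighbor of $1$.*

*Proof.* We first show that the minimum is attained in a fixed bounded set, a polyhedral analogue of a result of Stewart (1989). We have $\|x\|_t^2=\sum_h\omega_h(a_h^\top x)^2$, where $\omega_h\ge0$ and the $a_h$ are the coordinate vectors and the rows of the signal matrices. Cut $\mathcal C_j-p^*$ into finitely many polyhedra on which each $a_h^\top x$ is always nonnegative or always nonpositive. Each piece is the sum of a polytope and its recession cone. Removing the recession component of a point increases no $|a_h^\top x|$. So the minimum is attained in one of these polytopes.

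Suppose the lemma fails for $j$. Take a sequence of histories along which the ratio of the two distances tends to $1$. With $S_0=I_M$, write $B_t/\rho_t^2=\sum_{l=0}^Nw_lS_l^\top S_l$, where $w_0=\lambda/\rho_t^2$ is bounded and $w_l=N_l(t)/\rho_t^2$ for $l\ge1$. Pass to a subsequence along which each $w_l$ tends to some $\bar w_l\in[0,\infty]$ and the minimizers tend to $p^*+\bar x\in\mathcal C_j$. Define
$$
J=\{l:\bar w_l=\infty\},\qquad f(x)=\sum_{l\notin J}\bar w_l\|S_lx\|^2\quad(x\in K_J).
$$
Then $\bar x\in K_J$ and $f(\bar x)\le1$. By the definition of $\rho_t$, we have $f(x)\ge1$ whenever $x\in K_J$ and $p^*+x\in\mathcal I$. Thus $f(\bar x)=1$. By scaling and closedness, the set $\mathcal E=\{x\in K_J:f(x)\le1\}$ also satisfies $p^*+\mathcal E\subseteq\mathcal C_1$.

In particular, $p^*+\bar x$ belongs to the face $G=\mathcal C_1\cap\mathcal C_j$. Hence $p^*\in G+K_J$, and regularity gives $\operatorname{span}G+K_J=\mathbb R^M$.

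Since $\dim G\le M-2$, two distinct facets of $\mathcal C_1$ contain $G$. Their inner normals are linearly independent functionals that vanish on $G$, so their restrictions to $K_J$ are also independent. Both restrictions are minimized over $\mathcal E$ at $\bar x$. Both are therefore multiples of $\nabla f(\bar x)\ne0$, a contradiction. ∎

## B Proof of Theorem 1

### B.1 Regret Decomposition

Part (b) follows from Lemma 9 below with $Q=\mathcal C_i$.

For part (a), fix $0<\alpha<\min\{1,\alpha_0/4\}$. Every round with $\tilde p_t\in\mathcal I$ falls into at least one of the following cases.

- **(A)** $\|\tilde p_t-p^*\|_t<(1+4\alpha)\rho_t$.
- **(B)** $\zeta_t>\alpha\rho_t$.
- **(C)** $\zeta_t\le\alpha\rho_t$ and $\|\tilde p_t-p^*\|_t\ge(1+4\alpha)\rho_t$.

Lemmas 10 and 11 show that cases (B) and (C) account for finitely many such rounds in expectation. In case (A), Lemma 8 shows that the action played is a neighbor $i$ of $1$. This proves the claim about non-neighbors.

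In case (A) we also have $p^*+(\tilde p_t-p^*)/(1+4\alpha)\in\mathcal C_1$. Thus $\tilde p_t$ lies in
$$
Q_i^\alpha=\{p\in\mathcal C_i:(L_k-L_1)^\top p\ge-4\alpha\Delta_k\text{ for all }k\}.
$$
Note that $Q_i^0=\mathcal C_1\cap\mathcal C_i$. The set $\{(\alpha,S_1(p-p^*),S_i(p-p^*)):\alpha\ge0,\ p\in Q_i^\alpha\}$ is closed by (F1). Hence $\liminf_{\alpha\downarrow0}D_i(Q_i^\alpha)\ge D_i(\mathcal C_1\cap\mathcal C_i)$. Applying Lemma 9 to $Q_i^\alpha$ and letting $\alpha\downarrow0$ proves (a).

### B.2 Analysis for Case (A)

The following lemma needs neither regularity nor observability.

**Lemma 9.** *Let $p^*\in\operatorname{int}\mathcal C_1$ and $i\in\mathcal A\setminus\{1\}$. For any polyhedron $Q\subseteq\mathcal C_i$ with $D_i(Q)>0$,*
$$
\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\mathbb P\{\tilde p_t\in Q\}\le\frac2{D_i(Q)^2}.
$$

*Proof.* We first show that
$$
\sum_t\mathbb P\{N_1(t)<\log^2t\}<\infty. \tag{4}
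$$
Let $p^*$ be $2\kappa$-deep in $\mathcal C_1$, and put $b=\kappa\sqrt\lambda$. Moving from $p^*$ toward $\hat p_s$ by $\|\cdot\|_s$-distance $\min\{b,\zeta_s\}$ gives a $\kappa$-deep point at distance $(\zeta_s-b)_+$ from $\hat p_s$.

Set $z=\sqrt{2\log t}+b/2$. By Lemma 5,
$$
\mathbb P\Big\{\max_{s\le t}\zeta_s\ge z\Big\}\le C(\log t)^Ct^{-1}e^{-b\sqrt{(\log t)/2}},
$$
which is summable. Off this event, Lemma 6(ii) gives, for large $t$ and all $s\le t$,
$$
\gamma_s(\mathcal C_1)\ge c(\log t)^{-M}t^{-1}e^{b\sqrt{(\log t)/2}}.
$$
The sum of these probabilities over $1\le s<t$ eventually exceeds $4\log^2t$. So (3) proves (4).

Fix $0<D<D_i(Q)$ and $\beta>0$. The closed set $\{(S_1(p-p^*),S_i(p-p^*)):p\in Q\}$ misses the compact set $\{0\}\times\{y:\|y\|\le D\}$. Hence, for some $\eta>0$,
$$
\|p-p^*\|_t^2\ge\min\{\eta^2N_1(t),\,D^2N_i(t)\}\qquad(p\in Q). \tag{5}
$$

Consider the rounds $t\le T$ with $\tilde p_t\in Q$. Almost surely, each of them increases $N_i$. By (4), those with $N_1(t)<\log^2t$ contribute $\mathrm O(1)$ in expectation. We divide the others into three groups.

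1. *Rounds with $D^2N_i(t)\ge16\log t$.* For large $t$, (5) forces $\zeta_t\ge2\sqrt{\log t}$ or $\|\tilde p_t-\hat p_t\|_t\ge2\sqrt{\log t}$. By Lemmas 5 and 6(i), this has probability at most $t^{-2+\mathrm o(1)}$. The contribution is $\mathrm O(1)$.

2. *Rounds with $D^2N_i(t)\le2(1+2\beta)^2\log T$.* There are at most $1+2(1+2\beta)^2D^{-2}\log T$ of them.

3. *The remaining rounds.* There are at most $1+16D^{-2}\log T$ of them, and each has $t>T^{1/8}$. For large $T$, (5) forces $\zeta_t\ge\beta\sqrt{2\log T}$ or $\|\tilde p_t-\hat p_t\|_t\ge(1+\beta)\sqrt{2\log T}$. By Lemmas 5 and 6(i), the probability that this happens for some $t\le T$ tends to zero. The contribution is $\mathrm o(\log T)$.

Letting $\beta\downarrow0$ and $D\uparrow D_i(Q)$ completes the proof. ∎

### B.3 Analysis for Case (B)

In the rest of Appendix B we assume the hypotheses of Theorem 1(a).

Every $q\in\partial\mathcal C_1$ lies on a facet $\mathcal C_1\cap\mathcal C_i$. By (F1), $\max\{\|S_1(q-p^*)\|,\|S_i(q-p^*)\|\}\ge c$ on that facet. Choose the action $k\in\{1,i\}$ attaining this maximum, and put $d=\|q-\hat p_t\|_t$. Together with Lemma 7, this gives
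$$
N_k(t)\le C\|q-p^*\|_t^2,\qquad\gamma_t(\mathcal C_k)\ge c(1+\zeta_t+d)^{-2M}e^{-d^2/2}. \tag{6}
$$
Taking $q$ to be a boundary point nearest to $p^*$, we obtain in every round an action $k$ with
$$
N_k(t)\le C_0\rho_t^2,\qquad\gamma_t(\mathcal C_k)\ge c(1+\zeta_t+\rho_t)^{-2M}e^{-(\zeta_t+\rho_t)^2/2}. \tag{7}
$$

**Lemma 10.** $\sum_t\mathbb P\{\tilde p_t\in\mathcal I,\ \zeta_t>\alpha\rho_t\}<\infty$.

*Proof.* Call round $t$ *inaccurate* if $\zeta_t>\alpha\rho_t$. Let $Z$ be the supremum of $\zeta_t$ over inaccurate rounds, with $Z=0$ if there are none.

We first bound the tail of $Z$. Let $E_t$ be the event that $\rho_t$ and $\max_{s\le t}\zeta_s$ are both at most $\frac12\sqrt{\log t}$. Put $X_s=\mathbb 1[N_{i(s)}(s)\le C_0\log t]$, so that $\sum_sX_s\le N(1+C_0\log t)$ always. On $E_t$, (7) gives $\mathbb E[X_s\mid\mathcal F_s]\ge t^{-1/2-\mathrm o(1)}$ for all $s\le t$. By (3),
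$$
\mathbb P(E_t)\le\exp(-t^{1/2-\mathrm o(1)}).
$$

If some round in $[t,2t]$ is inaccurate, then either $E_t$ holds or $\max_{s\le2t}\zeta_s>\frac\alpha2\sqrt{\log t}$. By Lemma 5 and summation over dyadic intervals, the probability of an inaccurate round at or after $t$ is at most $Ct^{-c}$. Use this at $t=\lceil e^{z^3}\rceil$, and use Lemma 5 for the earlier rounds. We obtain
$$
\mathbb P\{Z>z\}\le Cz^Ce^{-z^2/2}\qquad(z\ge2). \tag{8}
$$

Next, we claim that in every inaccurate round there is an action $k$ with
$$
N_k(t)\le C\zeta_t^2,\qquad\gamma_t(\mathcal I)\le w(\zeta_t)\gamma_t(\mathcal C_k),\qquad\text{where }w(z)=C(1+z)^{3M}e^{(z-\rho_1)_+^2/2}.
$$
If $\hat p_t\in\mathcal C_1$, let $q\in\partial\mathcal C_1$ be nearest to $\hat p_t$. Its distance satisfies $d\le\zeta_t+\rho_t\le C\zeta_t$. Lemma 6(i) gives $\gamma_t(\mathcal I)\le C(1+d)^Me^{-d^2/2}$, and the claim follows from (6).

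If $\hat p_t\notin\mathcal C_1$, let $q$ be the point where the segment from $p^*$ to $\hat p_t$ meets $\partial\mathcal C_1$. Then $\|q-p^*\|_t\le\zeta_t$ and $d\le\zeta_t-\rho_1$. The claim follows from (6) and $\gamma_t(\mathcal I)\le1$.

By the claim and the tower property, the sum in the lemma is at most
$$
\mathbb E\sum_{t\text{ inaccurate}}w(\zeta_t)\,\mathbb 1[N_{i(t)}(t)\le C\zeta_t^2]\le N\,\mathbb E\big[w(Z)(1+CZ^2)\big].
$$
By (8), this is at most $C+C\int_2^\infty z^Ce^{-\rho_1z}\,\mathrm dz<\infty$. ∎

### B.4 Analysis for Case (C)

**Lemma 11.** *The expected total number of rounds in case (C) is finite.*

*Proof.* Case (C) requires $\|\tilde p_t-\hat p_t\|_t\ge(1+3\alpha)\rho_t$. When $\zeta_t\le\alpha\rho_t$, the action $k$ in (7) has
$$
\gamma_t(\mathcal C_k)\ge c(1+\rho_t)^{-2M}e^{-(1+\alpha)^2\rho_t^2/2}.
$$
By Lemma 6(i), the conditional probability of case (C) is therefore at most
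$$
Ce^{-c\rho_t^2}\gamma_t(\mathcal C_k)\le C\sum_{l\in\mathcal A}e^{-cN_l(t)/C_0}\gamma_t(\mathcal C_l).
$$
The expected sum over $t$ is at most $CN\sum_{j\ge0}e^{-cj/C_0}<\infty$. ∎

## C Proof of Theorem 2

Write $\mathbb P_p$ for the law of the run with parameter $p$ and Gaussian noise. The error $\zeta_t$ is always measured from the parameter of the law under consideration. All events in this appendix are determined by actions and feedback, and $T$ is taken sufficiently large. Put
$$
u=\log\log T,\qquad n=\lceil\log^2T\rceil .
$$
A sequence of events $E_T$ is *plausible under $p$* if $\mathbb P_p(E_T)\ge\exp(-u^a)$ for some constant $a$ and all large $T$. Such events have probability $T^{-\mathrm o(1)}$.

### C.1 Reduction to a Poorly Explored Direction

If $E\in\mathcal F_t$ and $\|v\|_t^2\le h$ on $E$, then
$$
\mathbb P_{p+v}(E)\ge e^{-h}\,\mathbb P_p(E)^2. \tag{9}
$$
Indeed, let $Y=\mathrm d\mathbb P_p/\mathrm d\mathbb P_{p+v}$ on $\mathcal F_t$. Then $Y^2\exp(-\sum_{s<t}\|S_{i(s)}v\|^2)=\mathrm d\mathbb P_{p-v}/\mathrm d\mathbb P_{p+v}$. Thus $\mathbb E_{p+v}[Y^2\mathbb 1_E]\le e^h$, and (9) follows from the Cauchy–Schwarz inequality.

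**Lemma 12.** *Let $F$ be a facet, let $W\subseteq\operatorname{relint}F$ be nonempty and relatively open, and let $v\notin\operatorname{span}F$. Suppose that for each $p\in W$ there is $H>0$ such that $\{\|v\|_{T+1}^2\le H\log T\}$ is plausible under $p$. Then the conclusion of Theorem 2 holds.*

*Proof.* Fix $p\in W$, and write $F=\mathcal C_i\cap\mathcal C_j$. After exchanging $i$ and $j$ if necessary, we have $p^*=p+\delta v\in\operatorname{int}\mathcal C_i$ and $q=p-\delta v\in\operatorname{int}\mathcal C_j$ for all small $\delta>0$.

By (9), the event in the statement has $\mathbb P_{p^*}$-probability at least $T^{-H\delta^2-\mathrm o(1)}$. By Lemma 5,
$$
\mathbb P_{p^*}\Big\{\max_{t\le T}\zeta_t\ge2\delta\sqrt{H\log T}\Big\}\le T^{-2H\delta^2+\mathrm o(1)}.
$$
So, with probability at least $T^{-H\delta^2-\mathrm o(1)}$, we have $\|q-\hat p_t\|_t\le4\delta\sqrt{H\log T}$ for all $t\le T$. On this event, Lemma 6(ii) gives $\gamma_t(\mathcal C_j)\ge T^{-8H\delta^2-\mathrm o(1)}$. Hence
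$$
\mathbb E_{p^*}[\mathrm{Reg}(T)]\ge\Delta_j\,\mathbb E_{p^*}\sum_{t=1}^T\gamma_t(\mathcal C_j)\ge T^{1-9H\delta^2-\mathrm o(1)}.
$$
The instances whose expected regret is eventually at least $T^{1-\alpha}$ form a Borel set. For every $p\in W$, this set contains $p+\delta v$ for all small $\delta>0$. It has positive measure by Fubini's theorem. ∎

### C.2 Attainable Subspaces

A subspace $K$ is *attainable at $p$* if there are $a\ge1$ and deterministic rounds $\tau=\tau(T)\le an$ such that, for all large $T$, the following event has $\mathbb P_p$-probability at least $\exp(-u^a)$:
$$
\|x\|_\tau^2\le u^a\|x\|^2\ \text{ for all }x\in K,\qquad\|x\|_\tau^2\ge\frac na\operatorname{dist}(x,K)^2\ \text{ for all }x\in\mathbb R^M. \tag{10}
$$
By (9), $K$ is then attainable at every point of $p+K$.

A *tube* is a pair $(K,O)$ in which $O$ is a nonempty open set, $O+K=O$, and $K$ is attainable at each point of $O$. A subspace *crosses* a facet $F$ if it is not contained in $\operatorname{span}F$. A tube is *bad* if some facet $\mathcal C_i\cap\mathcal C_j$ meets $O$ and is crossed by $K\cap\ker S_i\cap\ker S_j$.

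The pair $(\mathbb R^M,\mathbb R^M)$ is a tube, with $\tau=1$. It is bad, because some neighbors $i,j$ are not observable, which means that $L_i-L_j$ is not orthogonal to $\ker S_i\cap\ker S_j$.

Fix a bad tube $(K,O)$ with $\dim K$ minimal, and a facet $F$ witnessing that it is bad. The set $(O\cap\operatorname{relint}F)+K$ is nonempty and open, since $K$ crosses $F$. Choose an open ball $V$ in this set that misses the boundaries of all the sets $\mathcal C_k+K$, and replace $O$ by $V+K$. The new $O$ still meets $F$. By (F2), each $k\in\mathcal A$ is now of one of two kinds:

- *present*, meaning $O\subseteq\operatorname{int}\mathcal C_k+K$;
- *absent*, meaning $O\cap\mathcal C_k=\emptyset$.

A present action $k$ is *blind* if $K\subseteq\ker S_k$, and *informative* otherwise.

For each $p\in O$, we define an auxiliary law $\mathbb Q$. Take $a,\tau$ as in (10), and let $E$ be the intersection of (10) with $\{\zeta_\tau^2\le u^{a+1}\}$. By Lemma 5, $E$ is plausible under $p$. Put $m=\lceil u^{a+2}\rceil$. Under $\mathbb Q$, the parameter is $p$ and the history before $\tau$ has law $\mathbb P_p(\cdot\mid E)$. Starting in round $\tau$, each present action is played $m$ times in a fixed order. TS resumes in the next round, which we call $\tau'$.

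**Lemma 13.** *Let $G$ be the event that, throughout rounds $\tau,\dots,T$, we have $\zeta_t^2\le4u^{a+1}$ and only present actions are played. Then $\mathbb Q(G)\to1$. Moreover, any events $E'_T$ with $\liminf_T\mathbb Q(E'_T)>0$ are plausible under $p$.*

*Proof.* The bound on $\zeta_t$ holds with probability tending to one by the second part of Lemma 5. Since $O$ is open and $K$-invariant, (10) gives
$$
\|x-p\|_t^2\ge cn\qquad(x\notin O,\ t\ge\tau). \tag{11}
$$
While the bound on $\zeta_t$ holds, an absent action is therefore chosen with conditional probability at most $e^{-cn}$. Since $Te^{-cn}\to0$, we get $\mathbb Q(G)\to1$.

For each present $k$, fix a point $q_k\in\operatorname{int}\mathcal C_k\cap(p+K)$. On $G$, during the forced rounds, (10) gives $\|q_k-\hat p_t\|_t^2\le Cm$. Lemma 6(ii) then gives $\gamma_t(\mathcal C_k)\ge e^{-Cm}$. On histories that follow the forced order, the density of $\mathbb P_p(\cdot\mid E)$ with respect to $\mathbb Q$ is $\prod_{\tau\le t<\tau'}\gamma_t(\mathcal C_{i(t)})$. Hence
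$$
\mathbb P_p(E'_T)\ge\mathbb P_p(E)\,e^{-Cm^2}\,\mathbb Q(E'_T\cap G).
$$
This proves the second claim, since $m$ is polynomial in $u$. ∎

Let $K_0=K\cap\bigcap_{k\text{ present}}\ker S_k$. We verify the hypothesis of Lemma 12 in each of two cases.

- **(I)** $K_0$ crosses some facet $F'$ that meets $O$.
- **(II)** $K_0$ crosses no facet that meets $O$.

### C.3 Analysis for Case (I)

Take $v\in K_0\setminus\operatorname{span}F'$ and $W=O\cap\operatorname{relint}F'$. For $p\in W$, the event $G$ implies $\|v\|_{T+1}^2=\|v\|_\tau^2\le u^a\|v\|^2\le\log T$. Lemmas 13 and 12 prove Theorem 2 in this case.

### C.4 Analysis for Case (II)

We first use the minimality of $K$.

**Lemma 14.** *If $k$ is informative and a facet $\mathcal C_k\cap\mathcal C_l$ meets $O$, then $K\cap\ker S_k\cap\ker S_l$ does not cross that facet.*

*Proof.* Put $K'=K\cap\ker S_k$, and fix $p\in O\cap\operatorname{int}\mathcal C_k$. We show that $K'$ is attainable at $p$.

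We have $p+K_0\subseteq\operatorname{int}\mathcal C_k$. Otherwise $p+K_0$, which lies in $O$, would meet a facet of $\mathcal C_k$, and $K_0$ would cross that facet. Applying (F1) to the other cells gives $\operatorname{dist}(x-p,K_0)\ge c$ for all $x\notin\mathcal C_k$.

Under $\mathbb Q$, for $t\ge\tau'$, (10) and (F3) give
$$
\|y\|_t^2\ge cm\Big(\operatorname{dist}(y,K)^2+\sum_{j\text{ present}}\|S_jy\|^2\Big)\ge cm\operatorname{dist}(y,K_0)^2 .
$$
Thus, while $\zeta_t^2\le4u^{a+1}=\mathrm o(m)$, an action other than $k$ is chosen with conditional probability at most $e^{-cm}$. Since $ne^{-cm}\to0$, action $k$ is played in all of the rounds $\tau',\dots,\tau'+n-1$ with $\mathbb Q$-probability tending to one. On this event,
$$
\|x\|_{\tau'+n}^2\le Cm\|x\|^2\quad(x\in K'),\qquad\|x\|_{\tau'+n}^2\ge cn\operatorname{dist}(x,K')^2\quad(x\in\mathbb R^M),
$$
where the second bound uses (F3). By Lemma 13, $K'$ is attainable at $p$.

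It follows that $(K',O')$ is a tube for $O'=(O\cap\operatorname{int}\mathcal C_k)+K'$. Suppose some $v\in K'\cap\ker S_l$ is outside the span of the facet. A point of $O\cap\operatorname{relint}(\mathcal C_k\cap\mathcal C_l)$ can be moved along $\pm v$ into $O\cap\operatorname{int}\mathcal C_k$, so it belongs to $O'$. Then $(K',O')$ is bad and $\dim K'<\dim K$, contradicting minimality. ∎

In particular, the two actions sharing $F$ are blind. Fix $v\in K\setminus\operatorname{span}F$, put $W=O\cap\operatorname{relint}F$, and work under $\mathbb Q$ for a point $p\in W$. Let $U$ be the union of the cells of blind actions. Let $X_t$ count the plays of informative or absent actions in rounds $\tau',\dots,t-1$. By (10),
$$
\|x\|_t^2\le C(m+X_t)\|x\|^2\qquad(x\in K,\ t\ge\tau'). \tag{12}
$$

**Lemma 15.** *There is $H_0>0$ such that, whenever $\tau'\le t\le T$ and $\zeta_t^2\le4u^{a+1}$,*
$$
\gamma_t(U^c)\le CT^{-2}+C\sum_{k\text{ informative}}\sqrt{\frac{m+X_t}{N_k(t)}}\;\mathbb 1[N_k(t)<H_0\log T]\;\gamma_t(\mathcal C_k).
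$$

*Proof.* Define the shadow of a facet $F'$ as $\{p+s(x-p):x\in F',\ s\ge1\}$. We claim that, up to a null set, $U^c$ is covered by the shadows of the facets $F'=\mathcal C_k\cap\mathcal C_l$ with $l$ blind, $k$ not blind, and $p\notin\operatorname{span}F'$.

To see this, note that $p$ lies only in the two blind cells sharing $F$. Follow the segment from $p$ to a point $x\notin U$ until it first meets a non-blind cell. The meeting point also lies in a blind cell. If these two cells intersect in dimension at most $M-2$, or in a facet whose span contains $p$, then $x$ lies in one of finitely many hyperplanes. This proves the claim.

Fix such a facet $F'$, and write $r(x)=\|x-p\|_t$. If $F'$ misses $O$, then $r^2\ge cn$ on $F'$ by (11). Otherwise $k$ is informative, and Lemma 14 gives $L_k-L_l\in K^\perp+\operatorname{Im}S_k^\top$. For $x\in F'$, we then have
$$
0<|(L_k-L_l)^\top p|=|(L_k-L_l)^\top(x-p)|\le C\big(\operatorname{dist}(x-p,K)+\|S_k(x-p)\|\big).
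$$
So $r^2\ge c\min\{n,N_k(t)\}$ on $F'$.

These lower bounds on $r$ extend to the shadow. By Lemma 6(i), for a sufficiently large $H_0$, the shadow has mass at most $T^{-2}$ unless $F'$ meets $O$ and $N_k(t)<H_0\log T$.

Consider this remaining situation. On $F'$ we have $r^2\ge cN_k(t)\ge cm$, while $\zeta_t^2=\mathrm o(m)$. Let $g$ be the density of $\gamma_t$, and put
$$
d(x)=\|x-\hat p_t\|_t,\qquad f(x)=\frac{g(x)}{d(x)^2+N_k(t)}.
$$
For $x\in F'$ and $s\ge1$, expanding the square gives
$$
s^{M-1}g(p+s(x-p))\le g(x)e^{-(s-1)(r^2-r\zeta_t-M)}\le g(x)e^{-(s-1)r^2/2}.
$$
The map $(s,x)\mapsto p+s(x-p)$ has Jacobian $s^{M-1}\operatorname{dist}(p,\operatorname{span}F')$. Integrating over $s$, and using $d^2+N_k(t)\le Cr^2$ on $F'$, we bound the mass of the shadow by the surface integrals
$$
C\int_{F'}\frac g{r^2}\le C\int_{\partial\mathcal C_k}f. \tag{13}
$$

Recall the fixed point $q_k\in\operatorname{int}\mathcal C_k\cap(p+K)$. Put $R=\|q_k-\hat p_t\|_t$, so that $R\le C\sqrt{m+X_t}$ by (12). Since $-(x-\hat p_t)^\top B_t(x-q_k)\le d(x)R$, we have
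$$
\operatorname{div}\big(f(x)(x-q_k)\big)=f(x)\Big[M-\Big(1+\frac2{d^2+N_k(t)}\Big)(x-\hat p_t)^\top B_t(x-q_k)\Big]\le g(x)\frac{M+3dR}{d^2+N_k(t)}.
$$
The last fraction is at most $C(1+R)/\sqrt{N_k(t)}$. On $\partial\mathcal C_k$, the outward normal component of $x-q_k$ is at least $\operatorname{dist}(q_k,\partial\mathcal C_k)>0$. The divergence theorem applies on the unbounded polyhedron $\mathcal C_k$ because $g$ has Gaussian decay. It gives
$$
\int_{\partial\mathcal C_k}f\le C\sqrt{\frac{m+X_t}{N_k(t)}}\,\gamma_t(\mathcal C_k).
$$
Substituting this into (13) and summing over facets proves the lemma. ∎

*Proof of Theorem 2 in case (II).* For $H\ge1$, let $\sigma$ be the first round $t\ge\tau'$ in which $\zeta_t^2>4u^{a+1}$, or $X_t\ge H\log T$, or $t=T+1$. By Lemma 15 and the tower property,
$$
\mathbb E_{\mathbb Q}[X_\sigma]=\mathbb E_{\mathbb Q}\sum_{\tau'\le t<\sigma}\gamma_t(U^c)\le\frac CT+C\sqrt{H\log T}\sum_{1\le j<H_0\log T}j^{-1/2}\le C\sqrt H\log T,
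$$
where $C$ does not depend on $H$. For large $H$, Markov's inequality gives $\mathbb Q\{X_\sigma\ge H\log T\}\le1/2$.

On $G\cap\{X_\sigma<H\log T\}$ we have $\sigma=T+1$, and hence $\|v\|_{T+1}^2\le CH\log T$ by (12). This event has $\mathbb Q$-probability at least $1/2-\mathrm o(1)$, so it is plausible under $p$ by Lemma 13. Since $p\in W$ was arbitrary, Lemma 12 completes the proof. ∎

## D Proof of Proposition 4

Each pair of neighbors consists of one action from $\{1,2\}$ and one from $\{3,4\}$. Such a pair observes both coordinates, so the game is pairwise locally observable. Moreover, $\mathcal C_3\cup\mathcal C_4=\{p:|p_2|\le|p_1|\}$ and $D_3(\mathcal C_3)=D_4(\mathcal C_4)=1$.

Put $w_t=N_3(t)+N_4(t)$ and $t_0=\lceil\log^3T\rceil$, and fix $\beta>0$. Lemma 9 gives $\mathbb E[w_{t_0}]=\mathrm O(\log\log T)$. Together with Lemma 5, this shows that, with probability tending to one,
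$$
w_{t_0}\le\log T\qquad\text{and}\qquad\max_{t\le T}\zeta_t\le\log\log T.
$$

Consider a round $t\in[t_0,T]$ with $w_t=\lceil(1+\beta)\log T\rceil$ and $\zeta_t\le\log\log T$. The matrix $B_t$ is diagonal, and its first entry is at least $t/2$. So the first coordinate of $\tilde p_t$ has absolute value at most $\theta_t=5\sqrt{(\log T)/t}$, except with probability at most $T^{-2}$. Since $\theta_t=\mathrm o(1)$, the density of the second coordinate on $[-\theta_t,\theta_t]$ is at most $T^{-(1+\beta)/2+\mathrm o(1)}$. Therefore
$$
\gamma_t(\mathcal C_3\cup\mathcal C_4)\le T^{-2}+t^{-1/2}\,T^{-(1+\beta)/2+\mathrm o(1)}.
$$
The sum of the right side over $t\le T$ tends to zero. Hence, with probability tending to one, $w_t\le\lceil(1+\beta)\log T\rceil$ and $\zeta_t\le\log\log T$ for all $t\le T$.

On this event, the point $q=(0,\beta)^\top\in\operatorname{int}\mathcal C_2$ satisfies $\|q-\hat p_t\|_t^2\le((1+\beta)^3+\mathrm o(1))\log T$. Lemma 6(ii) gives $\gamma_t(\mathcal C_2)\ge T^{-(1+\beta)^3/2-\mathrm o(1)}$ for all $t\le T$. Thus
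$$
\mathbb E[\mathrm{Reg}(T)]\ge T^{1-(1+\beta)^3/2-\mathrm o(1)}.
$$
Letting $\beta\downarrow0$ proves the proposition. ∎
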